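\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Ms}{\mathbf{M}_s}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\svec}{\operatorname{svec}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{Linear Stochastic Systems with i.i.d.\ Coefficients:\\
A Short Entrywise Proof of the Mean-Square Stability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers real discrete-time systems $x_{k+1}=A(\xi_k)x_k$ with
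independent and identically distributed (i.i.d.) square-integrable
coefficient matrices and a deterministic initial state. Moussa, Peaucelle,
Hosoe and Fiacchini proved that such a system is mean-square asymptotically
stable if and only if $\M=\E[A(\xi_0)\otimes A(\xi_0)]$ is Schur stable,
after showing that $\M$ and its restriction to symmetric matrices have
equal spectral radii. We derive both results, under the same assumptions,
from one identity: the largest modulus of an entry of $\M^k$ equals the
largest mean square of an entry of the $k$-step transition matrix. The
identity follows from $2|ab|\le a^2+b^2$. No matrix is factorized, and the
only spectral criterion needed is that the powers of a matrix tend to zero
exactly when it is Schur stable.
\end{abstract}

\section{Introduction}

Linear systems with random coefficients model random sampling, packet
losses and fluctuating parameters. When the coefficients are independent in
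time, the second moments of the state obey a deterministic linear
recursion. Its description by Kronecker products goes back to Bellman
\cite{Bellman1954}, and its use in control to Kalman \cite{Kalman1957}. In
the i.i.d.\ case, the matrix of the recursion is
\[
  \M=\E\left[A(\xi_0)\otimes A(\xi_0)\right].
\]

It is easy to see that Schur stability of $\M$ implies mean-square
stability. The difficulty lies in the converse. The matrix $\M$ acts on all
$n\times n$ matrices, while the second moment of a real state is always
symmetric. One must therefore exclude an unstable mode among the
skew-symmetric matrices, which no such second moment would reveal.

Several approaches are available. For Markov jump systems, the criterion is
established in \cite{Costa1993}, and its necessity for real states is the
subject of \cite{Ling2012}. A criterion using full Kronecker powers is
obtained in \cite[Theorem~5.1]{Ogura2013} through approximation by finitely
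supported distributions. The works \cite{Ogura2014,Coppens2022} use the
symmetric subspace instead. In \cite{Moussa2026}, the authors prove that
the full-space and symmetric-space matrices have the same spectral radius
(their Lemma~2). They then deduce the criterion (their Theorem~2) assuming
only i.i.d.\ square-integrable coefficients.

The arguments closest to ours are those of Lototsky \cite{Lototsky2015} and
Pascoe \cite{Pascoe2019}. For affine noise, the former applies the
Cauchy--Schwarz inequality to two solutions driven by the same noise. For
finite sums of Kronecker squares, the latter rearranges the entries of
$\M^k$ into a Gram matrix. The idea that products are controlled by squares
is present in both, and also in \cite{Moussa2026}. In all three, it leads
to upper and lower estimates in Euclidean norms.

In this paper, we measure $\M^k$ by its largest entry. The two estimates
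then become a single equality, which is an instance of the textbook fact
that the largest entry of a Gram matrix lies on its diagonal. One side of
this equality tends to zero exactly when $\M$ is Schur stable, and the
other exactly when the system is mean-square stable. Both results of
\cite{Moussa2026} follow in a few lines, under their original assumptions.
The contribution is this shorter proof; the results themselves are known.

\subsection*{Paper structure}
Section~\ref{sec:problem} describes the system and the two statements to be
proved. Section~\ref{sec:tools} lists the standard facts that are used.
Section~\ref{sec:main} contains the proofs. Section~\ref{sec:comparison}
gives two examples and a comparison with earlier arguments, and
Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
We write $\N=\{0,1,\dots\}$, $\E$ for expectation, $\otimes$ for the
Kronecker product, and $\Sym^n$ for the real symmetric $n\times n$
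matrices. The Euclidean and Frobenius norms are $\|\cdot\|$ and
$\|\cdot\|_F$, and
\[
  \|G\|_{\max}:=\max_{i,j}|G_{ij}|.
\]
A square matrix $G$ is Schur stable if its spectral radius $\rho(G)$ is
less than one. The vector $\vect(P)$ stacks the columns of $P$. For
$P\in\Sym^n$, the vector $\svec(P)\in\R^{n(n+1)/2}$ lists, in a fixed
order, the numbers $P_{ii}$ and $\sqrt2\,P_{ij}$ with $i>j$.

\section{Problem statement}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
  x_{k+1}=A(\xi_k)x_k,\qquad k\in\N,
\end{equation}
with deterministic $x_0\in\R^n$. Throughout the paper, the random vectors
$\xi_k$ are i.i.d., and $A(\xi_k)$ is a real $n\times n$ matrix with
square-integrable entries. Nothing else is assumed about their
distribution. We use the stability notion of
\cite[Definition~1]{Moussa2026}.

\begin{definition}\label{def:mss}
System~\eqref{eq:sys} is mean-square asymptotically stable when both of the
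following hold:
\begin{enumerate}
\item[(i)] for every $\varepsilon>0$ there is $\delta>0$ such that
$\|x_0\|\le\delta$ implies $\E[\|x_k\|^2]\le\varepsilon$ for all $k\in\N$;
\item[(ii)] $\E[\|x_k\|^2]\to0$ as $k\to\infty$, for every $x_0\in\R^n$.
\end{enumerate}
\end{definition}

The second-moment operator $\T(P):=\E[A(\xi_0)PA(\xi_0)^T]$ acts on
$\R^{n\times n}$ and maps $\Sym^n$ into itself. Its full-space matrix $\M$
and its symmetric-space matrix $\Ms$ are defined by
\begin{align*}
  \vect(\T(P))&=\M\vect(P), && P\in\R^{n\times n},\\
  \svec(\T(P))&=\Ms\svec(P), && P\in\Sym^n.
\end{align*}
They are denoted by $\M_{\T}$ and $\M_{\T}^s$ in \cite{Moussa2026}.

Two statements are to be proved. \textbf{First}, $\rho(\M)=\rho(\Ms)$.
\textbf{Second}, and this is the main theorem, system~\eqref{eq:sys} is
mean-square asymptotically stable if and only if $\rho(\M)<1$.

\section{Existing results used in the proofs}\label{sec:tools}

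For matrices of compatible sizes, one has
\cite[Propositions~7.1.6 and~7.1.9]{Bernstein2009}
\begin{equation}\label{eq:kron}
  (GH)\otimes(GH)=(G\otimes G)(H\otimes H),\qquad
  \vect(GPG^T)=(G\otimes G)\vect(P).
\end{equation}
The second identity gives $\M=\E[A(\xi_0)\otimes A(\xi_0)]$. Moreover,
every square matrix $G$ satisfies \cite[Theorem~5.6.12]{Horn2013}
\begin{equation}\label{eq:schur}
  \rho(G)<1
  \quad\Longleftrightarrow\quad
  \|G^k\|_{\max}\to0\ \text{ as }k\to\infty.
\end{equation}
No result on stochastic stability or on positive operators is used.

\section{Entrywise characterization of mean-square stability}
\label{sec:main}

This section starts with the identity announced in the introduction. The
two statements of Section~\ref{sec:problem} are then derived from it
independently of each other. In particular, the complete proof of the main
theorem consists of the proofs of Lemma~\ref{lem:max} and
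Theorem~\ref{thm:main}.

\subsection{Largest entry of the powers of the full-space matrix}

Define the transition matrices by $\Phi_0=I_n$ and
$\Phi_{k+1}=A(\xi_k)\Phi_k$, so that $x_k=\Phi_kx_0$.

\begin{lemma}\label{lem:max}
For every $k\in\N$, one has $\M^k=\E[\Phi_k\otimes\Phi_k]$ and
\begin{equation}\label{eq:max}
  \|\M^k\|_{\max}=\max_{i,j}\,\E\!\left[(\Phi_k)_{ij}^2\right].
\end{equation}
\end{lemma}

\paragraph*{Proof}
The matrices $A(\xi_k)$ and $\Phi_k$ are independent. Hence, by induction,
the entries of $\Phi_k$ are square integrable, and \eqref{eq:kron} gives
\[
  \E[\Phi_{k+1}\otimes\Phi_{k+1}]
  =\E[A(\xi_k)\otimes A(\xi_k)]\;\E[\Phi_k\otimes\Phi_k]
  =\M\,\M^k.
\]
The entries of $\M^k$ are therefore the numbers $\E[ab]$, where $a$ and $b$
range over the entries of $\Phi_k$. Since
$|\E[ab]|\le\frac12(\E[a^2]+\E[b^2])$, the largest modulus is attained with
$a=b$.
\done

\subsection{Equality of the full- and symmetric-space spectral radii}

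The mean squares in \eqref{eq:max} are already visible on the symmetric
subspace, which yields the following result.

\begin{proposition}\label{prop:radii}
If $A(\xi_0)$ is real with square-integrable entries, then
$\rho(\M)=\rho(\Ms)$.
\end{proposition}

\paragraph*{Proof}
Since $\Ms$ represents the restriction of $\T$ to an invariant subspace,
$\rho(\Ms)\le\rho(\M)$.

Let $D_j\in\Sym^n$ have a one in position $(j,j)$ and zeros elsewhere. By
Lemma~\ref{lem:max} and \eqref{eq:kron},
$\T^k(D_j)=\E[\Phi_kD_j\Phi_k^T]$, whose $(i,i)$ entry is
$\E[(\Phi_k)_{ij}^2]$. This number is an entry of $\Ms^k$, because
$\svec(D_j)$ is a canonical basis vector and $\svec$ copies diagonal
entries unchanged. Thus \eqref{eq:max} gives
\[
  \|\M^k\|_{\max}\le\|\Ms^k\|_{\max}.
\]
For any $\gamma>\rho(\Ms)$, divide by $\gamma^k$ and apply \eqref{eq:schur}
to $\Ms/\gamma$ and then to $\M/\gamma$. This yields $\rho(\M)<\gamma$, and
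so $\rho(\M)\le\rho(\Ms)$.
\done

\begin{remark}
Lemma~2 of \cite{Moussa2026} is stated for operators
$\T(P)=\sum_{i=1}^rA_iPA_i^T$ with real $A_i$. This is the case of
Proposition~\ref{prop:radii} in which $\xi_0$ is uniform on
$\{1,\dots,r\}$ and $A(i)=\sqrt r\,A_i$.
\end{remark}

\subsection{The mean-square stability criterion}

We now prove \cite[Theorem~2]{Moussa2026}.

\begin{theorem}\label{thm:main}
Suppose that the $\xi_k$ are i.i.d.\ and that $A(\xi_0)$ is real with
square-integrable entries. Then system~\eqref{eq:sys}, with deterministic
initial state, is mean-square asymptotically stable if and only if
$\rho(\M)<1$.
\end{theorem}

\paragraph*{Proof}
Suppose that the system is mean-square asymptotically stable. The columns
of $\Phi_k$ are the solutions starting from the canonical basis vectors, so
the right-hand side of \eqref{eq:max} tends to zero. By \eqref{eq:schur},
$\rho(\M)<1$.

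Conversely, suppose that $\rho(\M)<1$. By \eqref{eq:max},
\begin{equation}\label{eq:bound}
  \E[\|x_k\|^2]\le\E[\|\Phi_k\|_F^2]\,\|x_0\|^2
  \le n^2\|\M^k\|_{\max}\,\|x_0\|^2.
\end{equation}
By \eqref{eq:schur}, the factor $n^2\|\M^k\|_{\max}$ tends to zero, which
gives (ii) in Definition~\ref{def:mss}. It is therefore bounded by some
$\alpha>0$, which gives (i) with $\delta=\sqrt{\varepsilon/\alpha}$.
\done

\begin{remark}
If $\rho(\M)<\gamma<1$, then $(\M/\gamma)^k$ is bounded, and
\eqref{eq:bound} gives $\E[\|x_k\|^2]\le c\,\gamma^k\|x_0\|^2$ for some
constant $c$. This recovers the equivalence between asymptotic and
exponential mean-square stability proved in \cite{Hosoe2019}.
\end{remark}

The state-feedback version, \cite[Proposition~3]{Moussa2026}, is a direct
consequence. Let $B(\xi_k)\in\R^{n\times m}$ have square-integrable entries
and fix $K\in\R^{m\times n}$. Set $\bar A=\E[A(\xi_0)]$,
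$\bar B=\E[B(\xi_0)]$, $\tilde A=A(\xi_0)-\bar A$ and
$\tilde B=B(\xi_0)-\bar B$, and define
\begin{align*}
  M(K):={}&(\bar A+\bar BK)\otimes(\bar A+\bar BK)
   +\E[\tilde A\otimes\tilde A]
   +\E[\tilde B\otimes\tilde B](K\otimes K)\\
  &+\E[\tilde B\otimes\tilde A](K\otimes I_n)
   +\E[\tilde A\otimes\tilde B](I_n\otimes K).
\end{align*}

\begin{corollary}
Under these assumptions and those of Theorem~\ref{thm:main}, the system
$x_{k+1}=(A(\xi_k)+B(\xi_k)K)x_k$ is mean-square asymptotically stable if
and only if $\rho(M(K))<1$.
\end{corollary}

\paragraph*{Proof}
The closed-loop matrix at time $0$ is the sum of the constant
$\bar A+\bar BK$ and the zero-mean matrix $\tilde A+\tilde BK$. Expanding
the expectation of its Kronecker square gives $M(K)$, so
Theorem~\ref{thm:main} applies.
\done

\section{Examples and comparison}\label{sec:comparison}

\subsection{The skew-symmetric modes}

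Let $A(\xi_k)$ be $\sigma>0$ times a planar rotation through a uniformly
distributed angle. For $k\ge1$, $\Phi_k$ is $\sigma^k$ times such a
rotation, and
\[
  \M^k=\frac{\sigma^{2k}}{2}
  \begin{pmatrix}1&0&0&1\\0&1&-1&0\\0&-1&1&0\\1&0&0&1\end{pmatrix}.
\]
Both sides of \eqref{eq:max} equal $\sigma^{2k}/2$. The eigenvalue
$\rho(\M)=\sigma^2$ is attained at $P=I_2$ and also at every nonzero
skew-symmetric $P$. A skew-symmetric mode can thus be as large as the
dominant symmetric one.

Next, for $n\ge2$, consider the operator
$P\mapsto\frac14(P+P^T)+(P-P^T)$. It preserves positive semidefinite
matrices, and it has spectral radius $1/2$ on $\Sym^n$ but $2$ on
$\R^{n\times n}$. Preservation of the positive semidefinite cone is
therefore not enough for Proposition~\ref{prop:radii}, and the product form
of $\T$ has to be used. The proofs above exploit it through a single scalar
inequality, in the last sentence of the proof of Lemma~\ref{lem:max}.

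\subsection{Comparison with earlier proofs}

All the arguments in Table~\ref{tab:comparison} start from a moment
recursion or from the corresponding formula for $\M^k$. The table lists
what each one needs after that point.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.15\linewidth}p{0.29\linewidth}p{0.49\linewidth}@{}}
\toprule
Source & Setting and conclusion & Further steps\\
\midrule
\cite[Section~5]{Moussa2026}
& Theorem~\ref{thm:main} and Proposition~\ref{prop:radii}
& Completely positive factorization; Cauchy--Schwarz on rank-one matrices;
singular value decomposition; Gelfand's formula; spectral decomposition;
trace and Frobenius norm comparisons\\
\cite[Prop.~13]{Ogura2014}
& i.i.d.\ coefficients; criterion for $\Ms$, not for $\M$ (case of second
moments)
& Spanning lemma for lifted vectors; expansion of a complex eigenvector;
equivalence of norms\\
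\cite[Sections~1, 2, 4]{Lototsky2015}
& Affine noise, complex states; criterion for the full-space matrix
& Upper bound on the cross-covariance of two solutions; separate lower
bound for one solution; passage from rank-one initial data to the whole
space\\
\cite[Theorem~1.1]{Pascoe2019}
& Finite sums; growth formula for the spectral radius
& Rearrangement and Gram factorization; two-sided comparison of spectral
and Frobenius norms; Gelfand's formula\\
This paper
& Theorem~\ref{thm:main} and Proposition~\ref{prop:radii}
& $2|ab|\le a^2+b^2$; $\|\Phi_kx_0\|\le\|\Phi_k\|_F\|x_0\|$;
criterion~\eqref{eq:schur}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs.}
\label{tab:comparison}
\end{table}

The saving is largest with respect to \cite{Moussa2026}. Relative to
\cite{Lototsky2015,Pascoe2019}, the underlying inequality is of the same
kind, and the saving has two sources. The transition matrix carries all
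initial states at once, so no spanning or decomposition argument is needed.
The entrywise norm makes the comparison an equality, so no separate lower
estimate is needed.

\section{Discussion \& Conclusion}\label{sec:conclusion}

For real linear systems with i.i.d.\ square-integrable coefficients,
identity~\eqref{eq:max} shows that the largest entry of $\M^k$ is the mean
square of one component of one solution. This gives the mean-square
stability criterion of \cite{Moussa2026} directly, together with the
equality of the two spectral radii and the state-feedback version. The
covariance recursion with additive noise and the controller synthesis
conditions of that paper are separate results and were not revisited.

The proof of Lemma~\ref{lem:max} uses identical distribution only to write
a product as a power. For coefficients that are merely independent and
square integrable, \eqref{eq:max} remains true with $\M^k$ replaced by
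$\M_{k-1}\cdots\M_0$, where $\M_k=\E[A(\xi_k)\otimes A(\xi_k)]$. Stability
in the sense of Definition~\ref{def:mss} is then equivalent to the
convergence of this product to zero.

\end{document}
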